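# Robust Critical Node Selection by Budget Augmentation: Tight Bounds for Non-negative Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust critical node selection problem (RCNP), $K$ nodes are deleted from a graph so as to maximize the worst-case weight of the disconnected node pairs. We ask how many additional deletions are needed to reach the worst-case value of a decision maker who sees the weights before acting. For any ellipsoid of non-negative weights, of any dimension, a total budget of $3K$ suffices on every graph, and a budget of $2K$ secures the fraction $2-\sqrt2$ of this value. Both bounds are sharp for every $K$, even on planar graphs. If the uncertainty set is the convex hull of $m$ non-negative ellipsoids and the treewidth is less than $\tau$, where $\tau\ge2$, the worst-case number of additional deletions is

$$\Theta\big(\min\{mK,\ m\tau+(m\tau)^{1/3}K^{2/3}\}\big).$$

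In particular, it is $\Theta(K^{2/3})$ for one ellipsoid on a forest. For fixed $m$ and $\tau$, the proof also gives a polynomial-time approximation scheme for the RCNP with no additional budget.

**Keywords** Robust Optimization, Critical Nodes, Ellipsoidal Uncertainty, Budget Augmentation, Local Search.

## 1 Introduction

Let $G(V,E)$ be an undirected graph with a non-negative weight on every pair of nodes. The critical node selection problem (CNP) asks for at most $K$ nodes whose deletion disconnects pairs of the largest total weight. In the robust problem (RCNP), the weights lie in an uncertainty set $\mathcal U$, and a selection is judged by its worst scenario.

Naoum-Sawaya and Buchheim (2016) solve the RCNP by Benders decomposition, with particular success when $\mathcal U$ is an ellipsoid. They assume that all scenarios are non-negative. Under this assumption their subproblem has one solution that is optimal in every scenario, so knowing the weights is of no use once the nodes are selected. It can be of great use before they are selected. A planner of a vaccination campaign, for example, may either measure the weights or pay for more vaccinations. We therefore ask: *how many additional deletions compensate for not knowing the weights?* For ellipsoids, non-negativity turns out to make the answer independent of the size of the graph and of the dimension of the uncertainty.

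For convex $\mathcal U$, seeing the weights has the same worst-case value as randomizing the selection. Randomization has been studied for flow interdiction by Bertsimas et al. (2016) and Sadana and Delage (2023), and for robust combinatorial problems by Kawase and Sumita (2019). If $\mathcal U$ has dimension $d$, a list of $d+1$ solutions attains this value (Hanasusanto et al., 2015; Buchheim and Kurtz, 2017; Kurtz, 2024). Deleting their union answers our question with a budget of $(d+1)K$. The conic sparsification theorem of Saunderson (2025) removes the dependence on $d$ for non-negative ellipsoids, but it yields only a fraction $1-\varepsilon$ of the value, with a budget of $O(K/\varepsilon^2)$.

Related results are known for other objectives. Bertsimas and Goyal (2010) bound the loss of static solutions by a constant under symmetric right-hand side uncertainty. Lau and Zhou (2020) round a fractional selection of size $K$ from a family of rank-one $r\times r$ matrices to an integral selection of size $(1+O(\varepsilon))K+O(r/\varepsilon)$ with a dominating sum. For finitely many monotone submodular objectives, Krause et al. (2008) use a logarithmic increase of the budget, and Chekuri et al. (2010) obtain the ratio $1-1/e-\varepsilon$ when the number of objectives is constant. The disconnected weight is in general neither additive nor submodular.

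On graphs of bounded treewidth, the CNP with unit pair weights is polynomially solvable (Addis et al., 2013) and has a fixed-parameter approximation scheme (Knop et al., 2025). Călinescu et al. (2003) give an approximation scheme on these graphs for separating all pairs of a given list by few nodes. To our knowledge, no approximation scheme was known for the RCNP with correlated ellipsoidal weights, even on trees.

Our proofs draw on several known ideas. Taking the expectation of a determinant is familiar from volume sampling (Avron and Boutsidis, 2013). Local search on a determinant is the exchange method of Fedorov (1972), analyzed by Madan et al. (2019). Shifted barriers are used by Batson et al. (2012), and separators are used to analyze local search by Mustafa and Ray (2010) and Chan and Har-Peled (2012).

**Contribution of this paper.** We give (a) the exact budget threshold $3K$ for one non-negative ellipsoid, with the exact ratios below it, (b) the order of the additional budget for $m$ non-negative ellipsoids, simultaneously in $K$, $m$ and the treewidth, and (c) an approximation scheme for fixed $m$ and fixed treewidth. The results are theoretical, and we report no experiments.

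**Outline of this paper.** Section 2 defines the problem. Section 3 proves the upper bounds and gives the algorithms. Section 4 constructs instances that match the bounds, and Section 5 concludes.

## 2 Problem Formulation

Let $P$ be the set of unordered node pairs. For $S\subseteq V$, define $y(S)\in\{0,1\}^P$ by setting $y_{ij}(S)=1$ if no $i$–$j$ path avoids $S$. As in the model of Naoum-Sawaya and Buchheim (2016), a deleted node counts as disconnected from every other node. The vector $y(S)$ is monotone in $S$.

A *non-negative ellipsoid* is a set

$$\mathcal E=\{w_0+Au:\ u\in\mathbb R^d,\ \|u\|\le1\}\subseteq\mathbb R^P_+ .$$

The matrix $A$ may have entries of either sign and any rank. Unless stated otherwise, $\mathcal U=\operatorname{conv}(\mathcal E_1\cup\dots\cup\mathcal E_m)$ for non-negative ellipsoids $\mathcal E_k$. This includes ellipsoidal uncertainty ($m=1$) and the convex hull of $m$ scenarios ($A=0$). Put

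$$g(S)=\min_{w\in\mathcal U}w^\top y(S),\qquad R(K)=\max_{|S|\le K}g(S),\qquad C(K)=\min_{w\in\mathcal U}\ \max_{|S|\le K}w^\top y(S).$$

Thus $R(K)$ is the optimal value of the RCNP, and $C(K)\ge R(K)$ is the value guaranteed to someone who sees $w$ first. By the minimax theorem,

$$C(K)=\max\Big\{\min_{w\in\mathcal U}w^\top p:\ p\in\operatorname{conv}\{y(S):|S|\le K\}\Big\}.\tag{1}$$

For integers $K,m\ge1$ and $\tau\ge2$, let $\Delta(K,\tau,m)$ be the least integer $\Delta$ such that $R(K+\Delta)\ge C(K)$ in all instances with $m$ ellipsoids and treewidth less than $\tau$.

We use the second-order cone $L=\{(x_0,\bar x):x_0\ge\|\bar x\|\}$ and the bilinear form

$$\langle x,x'\rangle=x_0x_0'-\bar x^\top\bar x'.$$

This form is non-negative on $L\times L$. Moreover, $\langle x,x\rangle>0$ if and only if $x$ or $-x$ lies in $\operatorname{int}L$.

For an ellipsoid $\mathcal E$ and $y\in\mathbb R^P$, let $z(y)=(w_0^\top y,A^\top y)$. Since $\min_{w\in\mathcal E}w^\top y=w_0^\top y-\|A^\top y\|$, we have

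$$z(y)\in L\iff w^\top y\ge0\ \text{ for all }w\in\mathcal E.\tag{2}$$

Write $z(y)=\sum_{e\in P}y_ez_e$. Non-negativity of $\mathcal E$ says exactly that every $z_e$ lies in $L$.

## 3 Budget Augmentation

### 3.1 Combining Three Selections

We first show that any randomized selection is dominated, in all scenarios of a non-negative ellipsoid at once, by the union of three of its outcomes. Let $\vee$ denote the coordinatewise maximum. Throughout this subsection,

$$(t,c)=(3,1)\qquad\text{or}\qquad(t,c)=(2,\,2-\sqrt2).$$

**Lemma 1** *Let $y^1,\dots,y^t$ be independent copies of a random binary vector with mean $p$, and let $Y=y^1\vee\dots\vee y^t$. Then $\mathbb E[(Y_e-cp_e)(Y_f-cp_f)]\ge0$ for all coordinates $e,f$.*

**Proof** Put $a=p_e$ and $b=p_f$. In one copy, both coordinates vanish with probability at least $(1-a-b)_+$. The expectation is therefore at least

$$F=1-(1-a)^t-(1-b)^t+(1-a-b)_+^t-cb\big(1-(1-a)^t\big)-ca\big(1-(1-b)^t\big)+c^2ab .$$

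For $(t,c)=(3,1)$, expanding gives

$$F=\begin{cases}ab\,(1-a^2-b^2)&\text{if }a+b\le1,\\ (1-a)(1-b)\big(1-(1-a)^2-(1-b)^2\big)&\text{if }a+b\ge1.\end{cases}$$

Both expressions are non-negative in their ranges.

For $(t,c)=(2,2-\sqrt2)$ we have $c^2-4c+2=0$, and expanding gives

$$F=c\,ab(a+b)-s^2,\qquad s=(a+b-1)_+ .$$

Since $ab\ge s$, $a+b\ge2s$ and $2c>1$, again $F\ge0$. $\square$

**Theorem 1** *Let $\mathcal E$ be a non-negative ellipsoid, let $\mathcal Y\subseteq\{0,1\}^P$, and let $p\in\operatorname{conv}\mathcal Y$. There are $y^1,\dots,y^t\in\mathcal Y$ such that*

$$w^\top(y^1\vee\dots\vee y^t)\ge c\,w^\top p\qquad\text{for all }w\in\mathcal E .$$

**Proof** We make two reductions. First, it suffices to treat the centers $w_0+\delta\mathbf 1$ with $\delta>0$. There are finitely many tuples, so one tuple works along a sequence $\delta\to0$, and hence in the limit. We may thus assume that $z_e\in\operatorname{int}L$ for all $e$.

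Second, replace $p$ by a maximizer of $w_0^\top p'$ over the compact set $\{p'\in\operatorname{conv}\mathcal Y:z(p'-p)\in L\}$. By (2), this only strengthens the claim. After the replacement,

$$z(p'-p)\notin\operatorname{int}L\qquad\text{for all }p'\in\operatorname{conv}\mathcal Y.\tag{3}$$

Draw $y^1,\dots,y^t$ independently from a distribution on $\mathcal Y$ with mean $p$. Let $Y$ be their maximum and let $Z=z(Y-cp)$. By (2), we need an outcome with $Z\in L$. If $Y=cp$ almost surely, we are done. Otherwise,

$$\mathbb E\langle Z,Z\rangle=\sum_{e,f}\langle z_e,z_f\rangle\ \mathbb E[(Y_e-cp_e)(Y_f-cp_f)]>0,$$

because all terms are non-negative by Lemma 1 and some diagonal term is positive. Hence some outcome of positive probability has $Z\in\operatorname{int}L$ or $-Z\in\operatorname{int}L$.

Suppose that $-Z\in\operatorname{int}L$. Then

$$z(p-y^1)=-Z+(1-c)z(p)+z(Y-y^1)\in\operatorname{int}L .$$

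The vector $y^1$ has some probability $\pi>0$, so $p'=(1+\pi)p-\pi y^1$ lies in $\operatorname{conv}\mathcal Y$. But $z(p'-p)=\pi z(p-y^1)$, contradicting (3). Thus $Z\in\operatorname{int}L$. $\square$

**Corollary 1** *On every graph, $R(3mK)\ge C(K)$. For $m=1$,*

$$R(3K)\ge C(K)\qquad\text{and}\qquad R(2K)\ge(2-\sqrt2)\,C(K).$$

**Proof** Take $p$ optimal in (1) and apply Theorem 1 to each $\mathcal E_k$. Let $S$ be the union of the $tm$ selections obtained. By monotonicity, $w^\top y(S)\ge c\,w^\top p$ on each $\mathcal E_k$, and hence on $\mathcal U$. $\square$

Theorem 1 does not involve the graph. Corollary 1 therefore also holds for edge deletions, for directed graphs, and for non-negative deletion costs. The three selections can be found with any solver for the nominal problem.

**Corollary 2** *Let $m=1$ and let the data be rational. Suppose that an oracle returns an $\alpha$-approximate solution of the nominal CNP on $G$ with budget $K$, for any rational $w\ge0$. For $0<\delta<1$, a set $S$ with $|S|\le3K$ and $g(S)\ge\alpha C(K)-2\delta$ can be found in oracle time polynomial in the input size and $\log(1/\delta)$.*

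**Proof** Write $w(u)=w_0+Au$ and let $B$ be the unit ball. For $u\in B$, every value $w(u)^\top y(S)$ lies in $[0,M]$, where $M=1+2\cdot\mathbf 1^\top w_0$.

For a threshold $\theta$, run the ellipsoid method (Grötschel et al., 1988) in the variable $u$. A query point outside $B$ is separated from $B$. At a query point $u\in B$, call the oracle for $w(u)$ and obtain a set $S$. If $w(u)^\top y(S)\le\theta$, stop and conclude that $\alpha C(K)\le\theta$. Otherwise store $S$ and add the violated inequality $w(u')^\top y(S)\le\theta$.

If the method does not stop, then after polynomially many steps the points of $B$ that satisfy all added inequalities have volume less than $(\delta/M)^d\operatorname{vol}B$. No $u\in B$ can then give value at most $\theta-\delta$ to all stored sets, since the ball $(1-\delta/M)u+(\delta/M)B$ would satisfy all the inequalities. By the minimax theorem and Theorem 1, a union of three stored sets has robust value at least $\theta-\delta$. We find it by enumeration. Bisection on $\theta\in[0,M]$ to accuracy $\delta$ completes the proof. $\square$

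### 3.2 Exchanging Nodes in Graphs of Bounded Treewidth

On graphs of small treewidth, two selections can be combined piece by piece. We begin with a standard type of partition.

**Lemma 2** *Let $G$ have treewidth less than $\tau$, let $T\subseteq V$, and let $q\ge1$ be an integer. There are a partition $V_1,\dots,V_n$ of $V$, possibly with empty parts, and sets $B_1,\dots,B_n\subseteq V$ such that*

*(i) every edge with exactly one end in $V_j$ has an end in $B_j$;*

*(ii) $|T\cap V_j|+|B_j|\le5q\tau-1$ for all $j$;*

*(iii) $n\le|T|/(q\tau)+1$ and $\sum_j|B_j|\le2|T|/q$.*

**Proof** Take a rooted tree decomposition with bags of size at most $\tau$. By duplicating bags, we may assume that each bag has at most two children, and that each node of $G$ has a *home* bag containing it, with all homes distinct.

Process the bags from the leaves upwards. The *load* of a bag is the sum of the contributions of its children, plus one if it is the home of a node of $T$. A marked child contributes $\tau$, and an unmarked child contributes its load. Mark a non-root bag if its load is at least $(q+1)\tau$. Every contribution is at most $(q+1)\tau-1$, so every load is at most $2(q+1)\tau-1$.

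Cut the tree above each marked bag, obtaining $n$ subtrees. The loads of their roots sum to $|T|+\tau(n-1)$, and this sum is at least $(q+1)\tau(n-1)$. Hence $n-1\le|T|/(q\tau)$.

Let $V_j$ consist of the nodes whose home is in subtree $j$. Let $B_j$ be the union of the bags at the lower ends of the cut edges incident with subtree $j$. Each marked bag is used twice, which proves (iii). The quantity in (ii) is at most $\tau$ plus the load of the root of subtree $j$, and $2q+3\le5q$.

For (i), let $uv\in E$ with $u\in V_j$ and $v\notin V_j$. The bags containing $u$ or $v$ form a connected subtree that includes both homes. It therefore includes both ends of a cut edge incident with subtree $j$. $\square$

Given $S^*\subseteq V$, define the local selections

$$F_j=(S^*\cap V_j)\cup B_j .$$

**Lemma 3** *Assume property (i). Every pair disconnected by $S^*$ is disconnected by some $F_j$. Moreover, for any $S\subseteq V$, the sets $S_j=(S\setminus V_j)\cup F_j$ satisfy*

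$$\sum_{j=1}^n\big(y(S_j)-y(S)\big)\ \ge\ y(S^*)-y(S).\tag{4}$$

**Proof** By (i), a path that meets $V_j$ and avoids $F_j$ lies entirely in $V_j$, and therefore avoids $S^*$. The first claim follows by choosing a part $V_j$ that contains a node of the pair.

Now fix a pair $e$. If $y_e(S)=0$, all terms on the left of (4) are non-negative in coordinate $e$, and the first claim gives the inequality.

Suppose that $y_e(S)=1$. If $y_e(S_j)=1$ for all $j$, the inequality is clear. Otherwise, for some $j$, a path joins the pair and avoids $S_j$. It meets $S$ but not $S\setminus V_j$, so it meets $V_j$. It thus lies in $V_j$ and avoids $S^*$. Consequently $j$ is unique and $y_e(S^*)=0$, so both sides of (4) equal $-1$. $\square$

### 3.3 The Local Search

Fix a threshold $\theta$ and call $S$ *admissible* if $g(S)>\theta$. Let $\mathcal E_k$ have center $w^k$, matrix $A_k$ and associated map $z^k$. Put $Z_k(S)=z^k(y(S))-(\theta,0)$. Then $S$ is admissible if and only if all $Z_k(S)$ lie in $\operatorname{int}L$. Define

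$$D(S)=\prod_{k=1}^m\langle Z_k(S),Z_k(S)\rangle=\prod_{k=1}^m\Big[\big((w^k)^\top y(S)-\theta\big)^2-\|A_k^\top y(S)\|^2\Big].$$

The next lemma shows that a single scenario controls the local changes of $D$.

**Lemma 4** *For every admissible $S$, there are $\bar w\in\mathcal U$ and $\gamma>0$ with*

$$\gamma\,(\bar w^\top y(S)-\theta)=2m\tag{5}$$

*and the following property. For $S'\subseteq V$, define the gain and the loss by*

$$a=\gamma\,\bar w^\top\big(y(S')-y(S)\big)_+,\qquad b=\gamma\,\bar w^\top\big(y(S)-y(S')\big)_+ .$$

*If $b<1$, then $S'$ is admissible and $D(S')\ge(1+a)(1-b)D(S)$.*

**Proof** Fix $k$. Write $Z=Z_k(S)=(\zeta,\bar Z)$, $N=\langle Z,Z\rangle$ and $\varphi(X)=2\langle Z,X\rangle/N$. Set

$$\gamma_k=2\zeta/N,\qquad \bar w^k=w^k-A_k\bar Z/\zeta\in\mathcal E_k .$$

Then $\varphi(z^k(y))=\gamma_k(\bar w^k)^\top y$ for all $y$, and $2=\varphi(Z)=\gamma_k((\bar w^k)^\top y(S)-\theta)$. Taking $\gamma=\sum_k\gamma_k$ and $\bar w=\sum_k\gamma_k\bar w^k/\gamma$ gives (5).

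Any $X\in L$ can be written as $X=\frac12\varphi(X)Z+X'$ with $\langle Z,X'\rangle=0$. Since $\langle X,X\rangle\ge0$, we have $-\langle X',X'\rangle\le\frac14N\varphi(X)^2$. The form is negative semidefinite on $\{X':\langle Z,X'\rangle=0\}$, because $\|\bar Z\|<\zeta$. The Cauchy–Schwarz inequality on this subspace gives, for $X,H\in L$,

$$\langle X,H\rangle=\tfrac14N\varphi(X)\varphi(H)+\langle X',H'\rangle\le\tfrac12N\varphi(X)\varphi(H).$$

Expanding, and dropping the non-negative terms $\langle X,X\rangle$ and $\langle H,H\rangle$, we obtain for $0\le s\le1$

$$\langle Z+s(X-H),\,Z+s(X-H)\rangle\ \ge\ N\,(1+s\varphi(X))(1-s\varphi(H)).\tag{6}$$

Apply this with $X=z^k((y(S')-y(S))_+)$ and $H=z^k((y(S)-y(S'))_+)$. The numbers $a_k=\varphi(X)$ and $b_k=\varphi(H)$ are non-negative, and their sums over $k$ are $a$ and $b$.

If $b<1$, the right side of (6) is positive for all $s\in[0,1]$. The segment from $Z_k(S)$ to $Z_k(S')$ therefore stays in $\operatorname{int}L$, so $S'$ is admissible. Finally,

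$$D(S')/D(S)\ge\prod_k(1+a_k)(1-b_k)\ge(1+a)(1-b).\qquad\square$$

For an integer $q\ge8$, set

$$r=5q\tau,\qquad\beta=1+\frac1{125q^2\tau},\qquad\Phi(S)=D(S)\,\beta^{-|S|}.$$

Provided that $g(V)>\theta$, the local search performs the following steps.

1. Start with $S=V$.
2. While some admissible $S'$ differs from $S$ in at most $r$ nodes and has $\Phi(S')\ge\beta\,\Phi(S)$, replace $S$ by $S'$.
3. Return $S$.

The search terminates because $\Phi$ increases. It uses neither $K$ nor a tree decomposition.

**Theorem 2** *Let $G$ have treewidth less than $\tau$. If $\theta<g(V)$ and $\theta\le C(K)$, the local search returns a set $S$ with $g(S)>\theta$ and*

$$|S|\le K+\frac{16K}{q}+512\,m\tau q^2.\tag{7}$$

**Proof** Put $\lambda=\ln\beta$ and $\rho=\lambda r$. Then

$$\frac1{126q^2\tau}\le\lambda\le\frac1{125q^2\tau},\qquad\rho\le\frac13 .$$

At termination, every admissible $S'$ that differs from $S$ in at most $r$ nodes satisfies

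$$D(S')/D(S)<e^{\lambda(|S'|-|S|+1)}.\tag{8}$$

Take $\bar w$ and $\gamma$ from Lemma 4. Since $\theta\le C(K)$, some $S^*$ with $|S^*|\le K$ has $\bar w^\top y(S^*)\ge\theta$. Apply Lemma 2 with $T=S\cup S^*$, and let $F_j$ and $S_j$ be as in Lemma 3. Let $a_j$ and $b_j$ be the gain and the loss of $S_j$. By (4) and (5),

$$\sum_j(a_j-b_j)\ \ge\ \gamma\,\bar w^\top\big(y(S^*)-y(S)\big)\ \ge\ -2m.\tag{9}$$

We next bound each term from above. By (ii), both $S_j$ and $S\cup F_j$ differ from $S$ in at most $r-1$ nodes. The set $S\cup F_j$ has loss zero and gain at least $a_j$. Lemma 4 and (8) thus give $1+a_j=e^{s_j}$ for some $s_j\in[0,\rho]$.

Put $x_j=\lambda(|S_j|-|S|+1)$, so that $|x_j|\le\rho$. We claim that

$$a_j-b_j\le x_j+5\rho^2.\tag{10}$$

***Case $b_j\ge1$:*** Here $a_j-b_j\le e^\rho-2\le-\rho\le x_j$.

***Case $b_j<1$:*** Lemma 4 and (8) give $1-b_j\le e^{x_j-s_j}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

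$$a_j-b_j\le e^{s_j}+e^{x_j-s_j}-2\le x_j+s_j^2+(x_j-s_j)^2\le x_j+5\rho^2 .$$

This proves (10). The parts $V_j$ partition $V$, so $\sum_j(|S_j|-|S|)\le K-|S|+\sum_j|B_j|$. Summing (10), comparing with (9) and dividing by $\lambda$ yields

$$|S|-K\le\frac{2m}\lambda+\sum_j|B_j|+n(1+5\lambda r^2).$$

Now $1+5\lambda r^2\le1+\tau\le2\tau$ and $|T|\le|S|+K$. By (iii),

$$|S|-K\le254\,m\tau q^2+\frac4q\,(|S|+K).$$

Equivalently, $(1-4/q)(|S|-K)\le254\,m\tau q^2+8K/q$. Since $q\ge8$, this implies (7). $\square$

**Corollary 3** $\Delta(K,\tau,m)=O\big(m\tau+(m\tau)^{1/3}K^{2/3}\big)$.

**Proof** Let $\theta$ increase to $C(K)\le g(V)$ in Theorem 2. There are finitely many sets, so some $S$ satisfying (7) has $g(S)\ge C(K)$. Choose $q=\max\{8,\lceil(K/(m\tau))^{1/3}\rceil\}$. $\square$

### 3.4 Complete Algorithm

We now combine the local search with a bisection on $\theta$. The centers and matrices are rational, and $I$ denotes the input size.

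**Theorem 3** *Let $G$ have treewidth less than $\tau$, let $0<\varepsilon<1$, and put $q=\lceil20/\varepsilon\rceil$.*

*(a) A set $S$ with $g(S)\ge R(K)$ and $|S|\le(1+\varepsilon)K+O(m\tau/\varepsilon^2)$ can be computed in time $|V|^{O(\tau/\varepsilon)}\operatorname{poly}(I)$.*

*(b) A set $S$ with $g(S)\ge(1-\varepsilon)R(K)$ and $|S|\le K$ can be computed in time $|V|^{O(m\tau/\varepsilon^3)}\operatorname{poly}(I)$. If $K\ge520\,m\tau q^3$, the time bound of (a) applies.*

**Proof** For admissible $S$, the number $D(S)$ is a positive rational whose size is polynomial in $I$ and the size of $\theta$. Thus $\ln\Phi$ ranges over an interval of polynomial length. Each step increases it by at least $1/(126q^2\tau)$ and examines $|V|^{O(q\tau)}$ sets.

By Theorem 2, a test of $\theta$ has one of two outcomes. Either it gives a set that satisfies (7) and has $g(S)>\theta$, or it proves $C(K)\le\theta$. The latter happens when $V$ is not admissible or when the returned set is too large. Starting from the empty set and the lower threshold $0$, bisection therefore finds a set satisfying (7) with

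$$g(S)\ge C(K)-\delta,\tag{11}$$

using $\operatorname{poly}(I,\log(1/\delta))$ tests.

After multiplication by a common denominator of the data, each value of $g$ has the form $a-\sqrt b$ with integers $a,b$ of polynomial size. A nonzero difference of two such numbers is an algebraic integer of degree at most four whose conjugates are bounded by $2^{\operatorname{poly}(I)}$. Its norm is at least one in absolute value. Hence there is a computable $\delta_0=2^{-\operatorname{poly}(I)}$ such that any two distinct numbers among $0$ and the values of $g$ differ by more than $\delta_0$. Taking $\delta=\delta_0$ in (11) proves (a).

For (b), enumerate all selections if $K<520\,m\tau q^3$. Otherwise put

$$K'=\lfloor K-16K/q-512\,m\tau q^2\rfloor,$$

so that $K'-5q\tau\ge(1-17/q)K$. We claim that

$$C(K')\ge(1-19/q)\,C(K).\tag{12}$$

Fix $w\in\mathcal U$ and a best selection $S^*$ for $w$ with budget $K$. Lemma 2 with $T=S^*$ gives sets $F_j$, each of size less than $5q\tau$, with total size at most $(1+2/q)K$. By Lemma 3, we can assign the weight of each pair disconnected by $S^*$ to one $F_j$ that disconnects it.

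Sort the sets by decreasing assigned weight per node, with empty sets first, and take the longest prefix of total size at most $K'$. This prefix either contains all sets or has total size above $K'-5q\tau$. Its union therefore disconnects at least the fraction

$$\frac{1-17/q}{1+2/q}\ge1-\frac{19}q$$

of the weight $w^\top y(S^*)$. This proves (12).

Now run the bisection with $K'$ in place of $K$ and with $\delta=\delta_0/q$. By (7), the resulting set has at most $K$ nodes. If $R(K)=0$, it is optimal. Otherwise $\delta\le R(K)/q$, and (11) and (12) give $g(S)\ge(1-20/q)R(K)$. $\square$

## 4 Worst-Case Instances

In this section, all pairs that are not mentioned have weight zero. The ellipsoids are degenerate only for convenience. Replacing $(w_0,A)$ by $(w_0+\delta\mathbf 1,[A\ \ \delta\,\mathrm{Id}])$ makes them full-dimensional and keeps them non-negative. As $\delta\to0$, the values $R$ and $C$ converge to those of the original instance.

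### 4.1 Planar Graphs

An *$s$-strip* is a grid with $s$ rows and $2N$ columns. It is planar and has treewidth at most $s$. Its $N$ *terminal pairs* consist of the top nodes of columns $i$ and $N+i$, for $i=1,\dots,N$.

Deleting column $N$ disconnects all terminal pairs. Deleting $j<s$ nodes disconnects at most $j$ of them. Indeed, some row remains intact, so every pair whose two columns are intact stays connected.

**Theorem 4** *For every $K\ge1$ and $\varepsilon>0$, there is a planar instance with one non-negative ellipsoid such that $C(K)>0$ and*

$$R(2K-1)\le\varepsilon\,C(K),\qquad R(3K-1)\le(2-\sqrt2+\varepsilon)\,C(K).$$

**Proof** Take $d\ge2$ disjoint $K$-strips. For $\|u\|\le1$, give each terminal pair of strip $i$ the weight $(1+u_i)/N$. Deleting column $N$ of a uniformly random strip shows that $C(K)\ge1-1/\sqrt d$.

Let $t\in\{1,2\}$ and $|S|<(t+1)K$. At most $t$ strips contain $K$ or more nodes of $S$. Choose $t$ strips that include these. Set $u_i=-1/\sqrt t$ on the chosen strips and $u_i=0$ elsewhere. This scenario gives

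$$g(S)\le t-\sqrt t+|S|/N .$$

It remains to take $d$ and $N$ large. $\square$

**Theorem 5** $\Delta(K,\tau,m)\ge m\min\{K,\tau-1\}$.

**Proof** Put $s=\min\{K,\tau-1\}$ and take $N>4ms$. The graph consists of $m$ groups of four $s$-strips, together with $K-s$ isolated edges. The end nodes of each isolated edge form a pair of weight $4$ in all scenarios. The ellipsoid $\mathcal E_k$ gives weight $(1+u_i)/N$ to the terminal pairs of strip $i$ in group $k$, and weight zero to the other groups.

Delete one end of each isolated edge and column $N$ of a uniformly random strip. This shows that

$$C(K)\ge4(K-s)+\frac1{2m}.$$

Suppose that $|S|<K+ms$ and $g(S)\ge C(K)$. At the center of $\mathcal E_1$ the strips have total weight $4$, so $S$ must meet every isolated edge. Fewer than $(m+1)s\le2ms$ nodes remain for the strips. Hence some group $k$ contains fewer than $2s$ nodes of $S$. The scenario from Theorem 4 with $t=1$, taken in $\mathcal E_k$, gives

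$$g(S)\le4(K-s)+2s/N<C(K),$$

a contradiction. $\square$

### 4.2 Forests and Graphs of Bounded Treewidth

The next instances explain the exponent $2/3$. They have two natural selections with opposite risks. Switching between the two costs deletions, while switching rarely leaves too much risk.

**Theorem 6** *If $K\ge2m\tau$, then $\Delta(K,\tau,m)\ge\frac1{30}(m\tau)^{1/3}K^{2/3}$.*

**Proof** Put

$$s=\lfloor\tau/2\rfloor,\qquad h=\big\lfloor(K/(4ms))^{1/3}\big\rfloor\ge1,\qquad K_0=4sh^3 .$$

A *chain* has $8h^3$ layers of $s$ nodes each, with all edges between consecutive layers. Each layer node $v$ also has its own pendant neighbor $v'$. A chain has treewidth less than $2s\le\tau$. Layers $2\ell-1$ and $2\ell$ form *block* $\ell$. We divide the blocks into $4h^2$ *segments* of $h$ consecutive blocks.

The graph consists of $m$ chains and $K-mK_0$ isolated edges. Call the isolated edges and the edges between layers *heavy*. The end nodes of a heavy edge form a pair of weight $K_0+1$ in all scenarios. Let $M$ be the total weight of these pairs.

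The ellipsoid $\mathcal E_k$ is parametrized by the unit ball of $\mathbb R^{4h^2}$. For $v$ in segment $i$ of chain $k$, it gives the pair $\{v,v'\}$ weight $1+u_i$ if $v$ is in an odd layer, and $1-u_i$ if $v$ is in an even layer. The pendant pairs of the other chains have weight zero in $\mathcal E_k$.

Delete one end of each isolated edge, together with either all odd layers or all even layers. Both selections have $K$ nodes, and their average value is $M+K_0$ in every scenario. Hence $C(K)\ge M+K_0$.

Now let $g(S)\ge M+K_0$. At the center of $\mathcal E_1$ the pendant pairs have total weight $2K_0$, so $S$ must meet every heavy edge. Fix chain $k$. Let $X$ be the set of its layer nodes $v$ with $v\in S$ or $v'\in S$, and write $|X|=K_0+x$. For segment $i$, let $\sigma_i$ be the number of nodes of $X$ in its odd layers minus the number in its even layers. The worst value of $S$ over $\mathcal E_k$ is $M+|X|-\|\sigma\|$. Therefore

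$$x\ge\|\sigma\|.\tag{13}$$

We claim that $x>sh^2/2$, and suppose otherwise. Call a layer *full* if it is contained in $X$. Of any two consecutive layers, at least one is full. Call a block *double* if both its layers are full. Call any other block *odd* or *even* according to its full layer.

Every block has at least $s$ nodes of $X$, so there are at most $x/s\le h^2/2$ double blocks. An odd block cannot be followed directly by an even block, since this would give two consecutive layers that are not full. Each maximal run of non-double blocks thus changes type at most once.

It follows that at most $h^2+1\le2h^2$ segments contain a double block or a change of type. At least $2h^2$ segments therefore consist only of odd blocks or only of even blocks. If such a segment contains $sh+x_i$ nodes of $X$, then $|\sigma_i|\ge sh-x_i$, and these numbers $x_i$ sum to at most $x$. Consequently,

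$$\|\sigma\|\ge\frac{\|\sigma\|_1}{2h}\ge\frac{2sh^3-x}{2h}\ge\frac34sh^2>x,$$

contradicting (13).

Each chain contains at least as many nodes of $S$ as of its set $X$. Summing over the chains and the isolated edges gives $|S|>K+msh^2/2$. Finally, $h\ge\frac12(K/(4ms))^{1/3}$ and $s\ge\tau/3$, so

$$\frac{msh^2}2\ge\frac{(m\tau)^{1/3}K^{2/3}}{8\cdot48^{1/3}}\ge\frac{(m\tau)^{1/3}K^{2/3}}{30}.\qquad\square$$

### 4.3 Gamma-Uncertainty and Negative Weights

Both the shape of the uncertainty set and its non-negativity matter. Let $G$ consist of $n$ isolated edges, each with nominal weight one, and let $K=1$.

For Gamma-uncertainty (Bertsimas and Sim, 2004), take

$$\mathcal U=\{\mathbf 1+v:\ \|v\|_\infty\le1,\ \|v\|_1\le n-1\}.$$

This set is non-negative and centrally symmetric. Nevertheless $C(1)=1/n$, whereas $R(n-1)=0$.

For a ball of radius $\Omega>1$ around $\mathbf 1$, some weights can be negative. If $n>\Omega^2$, then $C(1)\ge1-\Omega/\sqrt n>0$. Disconnecting $j$ edges has robust value $j-\Omega\sqrt j$, so a budget above $\Omega^2$ is needed.

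In neither case is the additional budget bounded by a function of $K$ and the treewidth alone.

### 4.4 Results Summary

For one non-negative ellipsoid and any $K\ge1$, Corollary 1 and Theorem 4 determine the largest fraction of $C(K)$, up to one, that a budget $B$ always secures. The values are the same for planar graphs and for all graphs.

| Budget | Guaranteed fraction of $C(K)$ |
|---|---|
| $K\le B<2K$ | $0$ |
| $2K\le B<3K$ | $2-\sqrt2$ |
| $B\ge3K$ | $1$ |

The remaining bounds combine into one formula.

**Theorem 7** *For all $K,m\ge1$ and $\tau\ge2$, with absolute implied constants,*

$$\Delta(K,\tau,m)=\Theta\big(\min\{mK,\ m\tau+(m\tau)^{1/3}K^{2/3}\}\big).$$

**Proof** Corollaries 1 and 3 give the upper bound. If $K\ge2m\tau$, the minimum is at most $2(m\tau)^{1/3}K^{2/3}$, and Theorem 6 gives the lower bound. If $K<2m\tau$, the minimum is at most $\min\{mK,3m\tau\}\le6m\min\{K,\tau-1\}$, and Theorem 5 applies. $\square$

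## 5 Conclusion

We have measured the value of knowing the weights in the RCNP in units of deletions. For one non-negative ellipsoid, tripling the budget always compensates for this knowledge, and no smaller budget does so on all planar graphs. On forests, $\Theta(K^{2/3})$ additional deletions are necessary and sufficient in the worst case. The local search behind this bound also gives an approximation scheme for a fixed number of non-negative ellipsoids on graphs of bounded treewidth.

Two questions remain open. We have not determined the exact budget threshold on general graphs for $m\ge2$. We also do not know whether the dependence on $\varepsilon$ can be removed from the exponent of $|V|$ in Theorem 3.
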